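# Identification of Read-Once Threshold Formulas: The Query Complexity for Every Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown fan-out-free circuit of threshold gates reads at most $k$ out of $n$ variables and has to be identified from its values at chosen inputs. We determine the query complexity of this problem, up to a constant factor, for every set of admissible gates. Apart from the case of group testing, it is $\Theta(k\log n+k\kappa)$ for deterministic and for randomized algorithms. Here $\kappa$ is the largest ratio $d/t^2$ such that an OR gate can feed a $t$-out-of-$d$ gate with $1<t<d$, or the dual ratio for AND gates. Thus arbitrary threshold formulas need $\Theta(k\log n+k^2)$ queries, majority formulas of any depth and fan-in need $\Theta(k\log n)$, and every exponent of $k$ between 1 and 2 occurs. The term $k\kappa$ disappears if $k$ equivalence queries are allowed. Formulas with negations can be learned with error $\varepsilon$ under any distribution from $O(k\log n+k/\varepsilon)$ queries and examples. All algorithms run in polynomial time.

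**Key words:** Read-once formulas, threshold gates, membership queries, attribute-efficient learning.

## 1 Introduction

In Angluin's model of exact learning with membership queries [1], a learner evaluates an unknown Boolean function at inputs of its choice until the function is determined. Uehara, Tsuchida, and Wegener [16] studied this task for a single gate that is connected to $k$ out of $n$ variables. They showed that $O(k\log\frac nk+k)$ queries identify a threshold gate, and that in some ranges of $k$ a majority gate is much easier to identify than a disjunction. Their motivation was the testing of circuits. We consider the same problem for whole circuits without fan-out, called *read-once threshold formulas*. The wiring, the thresholds, and the set of connected variables are all unknown.

These formulas have long been known to be learnable in polynomial time. Angluin, Hellerstein, and Karpinski [2] identified monotone AND/OR formulas with $O(n^2)$ queries. Bshouty, Hancock, Hellerstein, and Karpinski [6] handled threshold gates with a cubic number of queries. We know of no better published bounds; see the survey [5]. Goldman, Kearns, and Schapire [10] treated majority formulas of logarithmic depth by sampling. General transformations [4, 7] make the dependence on $n$ logarithmic, at the price of additional factors in $k$.

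Our main result (Theorem 10) gives matching upper and lower bounds for every basis of threshold gates. Only one feature of a formula can make identification more expensive than the counting bound $k\log n$. This is an OR gate feeding a gate whose threshold is larger than 1 but well below the square root of its fan-in, or the dual configuration. Everything else, including the tree at arbitrary depth, can be found with $k\lceil\log n\rceil+O(k\log k)$ queries. Since the expensive part is so limited, it can also be left to counterexamples. This gives optimal bounds for learning with equivalence queries and, at constant error, for learning formulas with negations from queries and random examples.

We build on three ideas from [16]: splitting a threshold gate at a sensitive variable into a conjunction and a disjunction, using known elements to shift a threshold, and a covering argument for small thresholds. As in [2, 6], formulas are explored through minterms. The new step is to decompose a formula into *chains* of linear total size. Each chain behaves like a balance with a lexicographic rule, and the order of its gates can be read from the strongly connected components of an implicit digraph.

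Section 2 contains definitions, a summary, and the counting bounds. Section 3 treats known circuits with disconnected inputs, which is the setting of [16]. Chains are identified in Section 4 and general formulas in Section 5. Section 6 adds counterexamples and negations.

## 2 Preliminaries and basic lower bounds

Logarithms have base 2. For $d\ge2$ and $1\le t\le d$, the gate $T^d_t$ has $d$ inputs and outputs 1 iff at least $t$ of them are 1. It is an *OR gate* if $t=1$, an *AND gate* if $t=d$, and *mixed* otherwise. For a mixed gate we put $\tau=\min\{t,d-t+1\}\ge2$.

A *formula* is a rooted tree whose inner nodes are gates and whose leaves are distinct variables among $x_1,\dots,x_n$. Its *size* is the number of leaves. A variable is *essential* for a function if the function depends on it. A formula is monotone, has the value $b$ if all its leaves have the value $b$, and has its leaves as essential variables. Fixing variables turns a formula into a formula or a constant. We often use the following observation.

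> (S) If flipping the variable $x$ changes the value of a formula, then every gate $T^d_t$ above $x$ has exactly $t-1$ inputs of value 1 besides the input leading to $x$.

A formula is *normal* if no OR gate feeds an OR gate and no AND gate feeds an AND gate. Merging gates makes any formula normal. A function has at most one normal formula, up to the order of the inputs of the gates [11]. This also follows from Theorem 8.

The *dual* of $f$ is $f^*(x)=\neg f(\neg x_1,\dots,\neg x_n)$. A formula is dualized by replacing each $T^d_t$ by $T^d_{d-t+1}$. A query to $f^*$ or to a restriction of $f$ costs one query to $f$.

A *basis* $B$ is a set of gates, possibly infinite. It is *trivial* if it contains only OR gates or only AND gates. For a trivial basis the formulas are disjunctions or conjunctions, and identification is group testing. The class $\mathsf{RO}_B(k)$, where $2\le k\le n$, consists of the functions computed by formulas of size at most $k$ with gates from $B$. We write $\mathsf{RO}(k)$ if all gates are allowed, and $\mathsf{NRO}(k)$ if variables may also be negated. By duality, the last class includes formulas with negations on inner wires.

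The *weight* of a wire entering a mixed gate $T^d_t$ is

- $d/t^2$, if the wire leaves an OR gate;
- $d/(d-t+1)^2$, if the wire leaves an AND gate.

All other wires have weight 0. Normalization and dualization preserve the largest weight in a formula. **We denote by $\kappa_B(k)$ the largest weight of a wire in a formula over $B$ of size at most $k$.**

A *query* means a membership query. We identify it with the set of variables that it sets to 1, and call this set *accepted* if the answer is 1. An *equivalence query* presents a formula and receives a confirmation or an input on which the formula is wrong. A randomized algorithm must succeed with probability at least $2/3$ on every target, and its cost is its largest number of queries. In *learning with error $\varepsilon$*, the learner also receives labeled examples from an unknown distribution. It succeeds if its output differs from the target with probability at most $\varepsilon$ under this distribution.

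Table 1 lists the results. The constants in the lower bounds may depend on $B$.

| Class | Conditions | Lower bound | Upper bound |
|---|---|---|---|
| Known formula, disconnected inputs | $k$ essential variables | $\log\binom nk$ for one OR gate [16] | $O(k\log\frac nk+k)$ |
| $\mathsf{RO}_B(k)$ | $B$ nontrivial | $\Omega(k\log n+k\kappa_B(k))$ | $O(k\log n+k\kappa_B(k))$ |
| $\mathsf{RO}_B(k)$ | AND, OR, and majority gates | $\Omega(k\log n)$ | $O(k\log n)$ |
| $\mathsf{RO}(k)$ | all gates | $\Omega(k\log n+k^2)$ | $O(k\log n+k^2)$ |
| $\mathsf{RO}(k)$ | with equivalence queries | $\Omega(k\log n)$ | $O(k\log n)$ |
| $\mathsf{NRO}(k)$ | with examples, error $\varepsilon\le\frac14$ | $\Omega(k\log n)$ | $O(k\log n+k/\varepsilon)$ |

Table 1: Bounds on the total number of queries and examples

**Theorem 1** Let $B$ be nontrivial, let $k$ be sufficiently large, and let $n\ge k$.

(i) Randomized identification of $\mathsf{RO}_B(k)$ needs $\Omega(k\log n)$ queries.

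(ii) Deterministic identification of $\mathsf{RO}(k)$ needs $\Omega(k\log n)$ membership and equivalence queries in total.

(iii) Learning $\mathsf{RO}(k)$ with error $1/4$ needs $\Omega(k\log n)$ queries and examples in total.

**Proof.** (i) Take a mixed gate from $B$ or, if there is none, an AND gate and an OR gate. Let $c$ bound their fan-in. Stack copies of these gates, alternating in the second case, so that each feeds the next and all other inputs are leaves. This gives a normal formula of size $k'$ with $k-c<k'\le k$.

The leaves can be labeled in $n!/(n-k')!\ge(n/e)^{k'}$ ways. By uniqueness, two labelings give the same function only if they differ by permutations within gates. There are at most $c^{k'}$ such permutations. Hence the class has at least $(n/(ec))^{k'}$ members. For fixed random bits, $q$ queries identify at most $2^q$ targets, and the bound follows.

(ii) We exhibit a shattered set of $V=\Omega(k\log n)$ inputs. First take $k$ blocks of $2^l$ variables, where $l=\lfloor\log(n/k)\rfloor$, and consider the disjunctions of one variable from each block. The input consisting of those variables of block $i$ whose number has a 1 in position $j$ reveals bit $j$ of the choice in block $i$. These $kl$ inputs are shattered.

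Next let $r=\lfloor k/2\rfloor$ and $l=\lfloor\log r\rfloor$. For a map $\varphi:\{1,\dots,r\}\to\{0,1\}^l$ consider the formula
$$\bigvee_{u\in\operatorname{im}\varphi}\Bigl(y_u\wedge\bigvee_{\varphi(i)=u}x_i\Bigr),$$
where the $y_u$ are $2^l$ further variables. The input $\{x_i\}\cup\{y_u:u_j=1\}$ reveals bit $j$ of $\varphi(i)$. These $rl$ inputs are shattered as well.

One of the two sets has size $\Omega(k\log n)$. By a theorem of Maass and Turán [13], a class that shatters $V$ inputs needs $\Omega(V)$ membership and equivalence queries.

(iii) Use the uniform distribution on the shattered set and one target for each of its $2^V$ labelings. Fix the random bits and the unlabeled examples. After $q$ labels and answers, at most $2^q$ outputs are possible. Each has error at most $1/4$ for at most $2^{0.82V}$ targets. Therefore $q\ge0.18V-1$. ∎

## 3 Partial formulas

For a function $\Phi$ and a set $S$ of variables, the *partial function* $\Phi_S$ is obtained by fixing the variables outside $S$ to 0. We first show that the splitting step of [16, Theorem 13] can be iterated. Consequently, its bound for one gate holds, up to a constant factor, for every known formula. For earlier work on fault diagnosis in fan-out-free circuits see [14].

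**Theorem 2** Let $\Phi$ be a known formula on $n$ variables. A partial function $\Phi_S$ with $k\ge1$ essential variables can be identified with $O(k\log\frac nk+k)$ queries, without knowledge of $k$.

**Proof.** If $K$ is the set of essential variables of $\Phi_S$, then $\Phi_S=\Phi_K$. So it suffices to find $K$.

Number the leaves of $\Phi$ from left to right. We describe a recursive procedure for a function $f$ on an interval $I$ of variables, where $f$ is constant or has a formula whose leaves appear in increasing order.

Two queries show whether $f$ is constant. If it is not, let $x_s$ be the last variable of the shortest accepted prefix of $I$. Let $\mu$ be the length of the shorter of the two parts of $I-\{x_s\}$. For $j=0,1,\dots$ we ask the prefixes of lengths $2^j$ and $|I|-2^j$, until the first is accepted or the second is rejected. This happens at $j=\lceil\log(\mu+1)\rceil$. A binary search then finds $s$. The total cost is $O(1+\log(\mu+1))$.

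Each subformula branching off the path from $x_s$ to the root lies entirely to the left or entirely to the right of $x_s$. By (S), a gate $T^d_t$ on this path has exactly $t-1$ of them on the left. Fixing $x_s=1$ and the right part to 0 therefore leaves the conjunction of the left subformulas. Fixing $x_s=0$ and the left part to 1 leaves the disjunction of the right subformulas. Recursion on these two functions finds all remaining essential variables.

Consider two variables found with $\mu\ge2^j$. One of them lies outside the interval in which the other was found, so they are more than $2^j$ positions apart. Each has at least $2^j$ positions to its left, and hence there are at most $n/2^j$ such variables. The sum of $\lceil\log(\mu+1)\rceil$ over all $k$ variables is thus at most
$$\sum_{j\ge0}\min\{k,n/2^j\}=O\Bigl(k\log\frac nk+k\Bigr).$$
There are $O(k)$ calls, and the theorem follows. ∎

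The third gate type studied in [16] cannot be included.

**Proposition 3** Let $\Phi=(x_1\oplus y_1)\wedge\dots\wedge(x_q\oplus y_q)$. Deterministic identification of its partial functions needs at least $(3/2)^q-1$ queries.

**Proof.** There are $3^q$ partial functions that keep at least one variable of each pair. Any query is accepted by at most $2^q$ of them. An adversary answering 0 therefore forces at least $(3^q-1)/2^q$ queries. ∎

## 4 Chains

A *chain* is a normal formula of the following form. It has a distinguished leaf $v_0$, the *pivot*, and the gates on the path from the pivot to the root are $v_1,\dots,v_L$. If $v_l$ has type $T^d_t$, then its inputs other than $v_{l-1}$ are

- $t-1$ *conjunctive* inputs, each a variable or an AND of variables, and
- $d-t$ *disjunctive* inputs, each a variable or an OR of variables.

The variables of one such input form a *group*, and their *level* is $l$. Let $X$ and $Y$ be the sets of all variables in conjunctive and disjunctive inputs, respectively. In this section the pivot, $X$, and $Y$ are known. We have to find the levels and the groups, which determine the chain.

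The level of an AND gate lies in $X$, the level of an OR gate lies in $Y$, and the level of a mixed gate meets both sets. By normality, groups with several variables occur only at mixed gates.

For $b\in\{0,1\}$, $D\subseteq X$, and $Z\subseteq Y$, the query $(b;D,Z)$ gives the pivot the value $b$, sets $(X-D)\cup Z$ to 1, and sets the other variables to 0. Let $r_l(U)$ be the number of groups of level $l$ that meet $U$.

**Lemma 4** If $r_l(D)=r_l(Z)$ for all $l$, the answer to $(b;D,Z)$ is $b$. Otherwise the answer is 1 iff $r_l(Z)>r_l(D)$ for the largest $l$ at which these numbers differ.

**Proof.** Exactly $t-1-r_l(D)$ conjunctive and $r_l(Z)$ disjunctive inputs of $v_l$ have the value 1. Hence
$$v_l=1\iff v_{l-1}+r_l(Z)-r_l(D)\ge1.\tag{1}$$
So $v_l$ copies $v_{l-1}$ if the two numbers are equal, and is determined by their order otherwise. ∎

**Lemma 5** The levels of a chain with $|X|+|Y|=N$ can be found with $O(N\log(N+1))$ queries.

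**Proof.** Define a digraph on $X\cup Y$. It has an arc from $u$ to $w$ if one of them is in $X$, the other is in $Y$, and the level of $w$ is at least that of $u$. Lemma 4 gives two tests.

- A vertex $u\in X$ has an out-neighbor in $Z\subseteq Y$ iff $(1;\{u\},Z)$ is answered by 1.
- A vertex $u\in Y$ has an out-neighbor in $D\subseteq X$ iff $(0;D,\{u\})$ is answered by 0.

Thus, for any list of vertices, a binary search with $\lceil\log(N+1)\rceil$ queries finds the first out-neighbor of $u$ in the list or shows that there is none.

We run Tarjan's depth-first algorithm [15]. It lists the strongly connected components so that each appears after all other components reachable from it. The algorithm may process the arcs leaving a vertex $u$ in any order. We search for an unvisited out-neighbor and visit it, as long as one exists. The remaining arcs of $u$ matter only through the earliest out-neighbor on the algorithm's stack, which one more search finds. So $3N$ searches suffice. Searches are used in a similar way in [9].

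Levels do not decrease along arcs. The level of a mixed gate is therefore one component, and every other vertex is a component by itself.

We claim that $u$ reaches $w$ whenever $u$ has a smaller level than $w$. This is clear if they lie on different sides of the partition $(X,Y)$. Suppose they lie on the same side. Then some vertex of the other side has a level between theirs, endpoints included, since otherwise there would be two consecutive AND gates or two consecutive OR gates. This vertex gives a path of length 2.

Hence the components are listed by nonincreasing level. By normality, the levels of the AND and OR gates are exactly the maximal runs of consecutive singleton components from the same side. ∎

For the rest of this section fix a mixed gate $T^d_t$ whose level has been found and contains $N$ variables. The intersections of this level with $X$ and $Y$ are its two *sides*. They have $t-1$ and $d-t$ groups, respectively. We use only sets $D$ and $Z$ inside this level and write $r$ for $r_l$. A subset of one side is *independent* if its elements belong to different groups.

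The next lemma constructs sets with a known number of groups. They take the role of the dummy sets in [16, Theorem 18].

**Lemma 6** With $O(N\log N)$ queries we can find $\tau$ and a side with exactly $\tau-1$ groups, called the *small side*. Afterwards, for any set $U$ of at most $\tau$ variables from one side, one query decides whether $U$ is independent. If it is not, $O(\log\tau)$ queries find two elements of $U$ in the same group.

**Proof.** By Lemma 4, the query $(0;D,Z)$ decides whether $r(Z)>r(D)$, and $(1;D,Z)$ decides whether $r(D)>r(Z)$.

We maintain independent sets $D$ and $Z$ of equal size, initially empty. For $U$ on the side of $D$, we have $r(D\cup U)>r(Z)$ iff $U$ meets a group missed by $D$. A binary search therefore finds a variable that extends $D$, or shows that there is none. In the same way we search for a variable that extends $Z$. If both searches succeed, we add both variables and repeat. At the end $|D|=|Z|=\min\{t-1,d-t\}=\tau-1$, and a side on which the search failed is small.

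Now let $1\le|U|\le\tau$. The set $U$ is independent iff $r(U)>|U|-1$. This is decided by comparing $U$ with $|U|-1$ of the chosen variables on the other side.

If $U=\{u_1,u_2,\dots\}$ is dependent, a binary search finds its shortest dependent prefix $u_1,\dots,u_j$. A second search finds the least $i<j$ such that $\{u_1,\dots,u_i,u_j\}$ is dependent. Then $u_i$ and $u_j$ are in the same group. ∎

What remains is to learn a partition by tests on at most $\tau$ elements. For such problems a saving of about $\tau^2$ over pairwise tests is known [3]. We need the following deterministic form.

**Lemma 7** (i) The groups of the small side can be found with $O(N\log N)$ queries.

(ii) The groups of the other side can be found with $O(N\log N+Nd/\tau^2)$ queries.

(iii) If an upper bound $\kappa$ on the weights of the wires is given, $O(N\log N+N\kappa)$ queries suffice in (ii).

**Proof.** Let $h=\lfloor\tau/2\rfloor\ge\tau/3$. We process a side in batches of $h$ variables, the last batch possibly being smaller. We maintain an independent set $R$ that represents all groups seen so far.

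For a batch $W$, split $R$ into $\lceil|R|/h\rceil$ blocks of size at most $h$. If $R$ is empty, use one empty block. For each block $C$, as long as $C\cup W$ is dependent, find two of its elements in the same group. At least one of them is in $W$. Record the pair and delete one such element from $W$. After the last block, $R\cup W$ is independent and becomes the new $R$. In the end the recorded pairs link every variable to its representative.

There are at most $N$ deletions, each costing $O(\log\tau)$ queries. Suppose that $|R|\le\rho\le N$ at the start of every batch. Then the tests that report independence number at most
$$\lceil N/h\rceil(\rho/h+1)=O(N+N\rho/\tau^2).$$
Taking for $\rho$ the number of groups on the side gives (i) and (ii).

For (iii), suppose that the other side has a group with several variables. If the small side lies in $X$, then $\tau=t$ and this group is an OR gate. If the small side lies in $Y$, then $\tau=d-t+1$ and this group is an AND gate. In both cases its wire has weight $d/\tau^2$, so $d\le\kappa\tau^2$.

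Since $|R|\le d$, we may therefore stop as soon as $|R|>\kappa\tau^2$ and conclude that all groups on this side are singletons. The estimate above then applies with $\rho=\min\{N,\kappa\tau^2\}$. ∎

## 5 Threshold formulas

**Theorem 8** There is a deterministic polynomial-time algorithm that finds the normal formula $F$ of any $f\in\mathsf{RO}(k)$ with
$$k\lceil\log n\rceil+O(k\log k+k\lambda)$$
queries. Here $\lambda$ is the maximum of $d/\tau^2$ over the mixed gates of $F$, or 0 if there are none. The algorithm needs to know neither $k$ nor $\lambda$. If it is given an upper bound $\kappa$ on the weights of the wires of $F$, then $\lambda$ can be replaced by $\kappa$.

**Proof.** The algorithm is recursive and has four steps. Correctness is proved by induction on the size of $F$.

*Step 1: a minterm.* We find a minimal accepted set $M$. Start with $M=\emptyset$ and the list of all variables. By binary search, find the shortest prefix of the list whose union with $M$ is accepted. Move its last variable to $M$ and keep only the preceding variables in the list. Repeat until $M$ is accepted. By monotonicity, no variable of $M$ can be omitted. If $M=\{m_1,\dots,m_s\}$, this step costs at most $s(\lceil\log n\rceil+1)$ queries.

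The *skeleton* consists of $M$ and all gates above a variable of $M$. On the input $M$, the skeleton nodes have the value 1 and all other nodes have the value 0. By (S), a skeleton gate $T^d_t$ has exactly $t$ inputs in the skeleton. The subformulas at its other $d-t$ inputs are called *branches*. Thus a skeleton gate has a branch iff it is not an AND gate.

The *index* of a skeleton node is the least $i$ such that $m_i$ belongs to its subformula. A branch gets the index of the gate that it feeds. Indices do not increase towards the root, and the nodes of index $i$ form a path starting at $m_i$.

Fix $m_i=0$ and the rest of $M$ to 1. Every skeleton node off the path from $m_i$ to the root then has the value 1, whatever the other variables are. Every gate on this path computes the disjunction of its path input and its branches. Hence
$$f\big|_{m_i=0,\ M-\{m_i\}=1}=\text{the disjunction of the branches of all gates above }m_i.\tag{2}$$

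*Step 2: the branches.* Let $V_i$ be the set of variables in branches of index $i$. If $V_i\neq\emptyset$, let $G_i$ be the normal formula of the disjunction of these branches.

We treat $i=1,\dots,s$ in this order. In (2) we also fix the known variables $V_1\cup\dots\cup V_{i-1}$ to 0. The result is $G_i$, or the constant 0 if $V_i=\emptyset$. One query distinguishes these cases. In the first case we call the algorithm recursively **on the dual $G_i^*$**, which is smaller than $F$. This yields $G_i$ and $V_i$.

The *pieces* of $G_i$ are the subformulas at the inputs of its root if the root is an OR gate. Otherwise $G_i$ is its only piece. Each branch of index $i$ is a piece or an OR of pieces.

*Step 3: the connections between the paths.* Let $w_i$ be the highest node of index $i$ that is not an AND gate. It may be the leaf $m_i$. Let $p(i)$ be the index of the lowest non-AND gate strictly above $w_i$, and put $p(i)=0$ if there is none. Then $p(i)<i$.

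For $1\le j<i$ consider the query
$$(M-\{m_i\})\cup V_j\cup\dots\cup V_{i-1}.$$
By (2), it is accepted iff some non-AND gate above $m_i$ has its index in $\{j,\dots,i-1\}$. This holds iff $p(i)\ge j$. A binary search finds $p(i)$ with at most $\lceil\log k\rceil$ queries.

*Step 4: the chains.* If $V_j=\emptyset$, then $w_j=m_j$. Otherwise let $P$ be the path from $m_j$ to $w_j$. We claim that the subformula at $w_j$ is obtained from a chain with pivot $m_j$ and path $P$ by substituting

- the subformulas at the nodes $w_i$ with $p(i)=j$ for the variables of $X$, and
- the pieces of $G_j$ for the variables of $Y$.

The disjunctive inputs of a gate on $P$ are its $d-t$ branches. These have the required form, and every branch of index $j$ feeds a gate on $P$.

The conjunctive inputs are the $t-1$ skeleton inputs off $P$. Such an input $u$ is the highest node of its index. If $u$ is not an AND gate, it is one of the nodes $w_i$. If $u$ is an AND gate, its inputs are skeleton nodes, and by normality they are not AND gates. So each of them is one of the nodes $w_i$. In both cases the lowest non-AND gate strictly above $w_i$ lies on $P$, and $p(i)=j$.

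Conversely, let $p(i)=j$. Then $w_i$ is not on $P$. By normality, it feeds a gate on $P$ either directly or through a single AND gate. This proves the claim.

One query to $f$ simulates a query to this chain. Give $m_j$ the value of the pivot. For each $i$ with $p(i)=j$, give $m_i$ the value required for $w_i$. Give all variables of each piece of $G_j$ the value required for that piece. Set the rest of $M$ to 1 and all other variables to 0. All branches of index different from $j$ are then 0, so every skeleton gate off $P$ computes the conjunction of its skeleton inputs. Therefore each of these nodes $w_i$ has the value of $m_i$, and the root has the value of $w_j$.

We identify the chain by Lemmas 5, 6, and 7. The subformulas at $w_s,\dots,w_1$ can now be assembled in this order. If the root of $F$ is an AND gate, its inputs are the nodes $w_i$ with $p(i)=0$. Otherwise $w_1$ is the root and the only node with $p(i)=0$. Thus $F$ is determined.

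*The number of queries.* The minterms found in all calls partition the variables of $F$. So Steps 1 to 3 cost $k\lceil\log n\rceil+O(k\log k)$ queries over the whole recursion.

The sets $X$ of the chains of one call have total size less than $|M|$. Over all calls their total size is therefore at most $k$.

For the sets $Y$ we use the dualization in Step 2. The formula $G_j^*$ is the conjunction of the duals of the pieces of $G_j$. Hence the minterm found in the call on $G_j^*$ meets every piece. So the sets $Y$ also have total size at most $k$.

The mixed gates of the chains, together with their groups, are parts of $F$ or of its dual. Dualization preserves $d$, $\tau$, and the weights. Summing the bounds of Section 4 over at most $2k$ chain variables gives $O(k\log k+k\lambda)$. With Lemma 7(iii) it gives $O(k\log k+k\kappa)$. There are at most $k$ calls, and each takes polynomial time. ∎

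We next show that heavy wires are expensive for every algorithm. In [16, Theorem 17], sets of size $t$ have to cover a hidden element. Here they have to cover a hidden pair, which explains the denominator $t^2$. Quadratic bounds of a related kind occur for checking tests of read-once functions [8].

**Theorem 9** Suppose that $B$ contains an OR gate of fan-in $c$ and a mixed gate $T^d_t$, where $d+c-1\le k$ and $d\ge4c^2t^2$. Then every randomized algorithm identifying $\mathsf{RO}_B(k)$ needs at least
$$\frac1{32c^3}\cdot\frac{kd}{t^2}$$
queries. The same holds with AND in place of OR and with $d-t+1$ in place of $t$ in the two estimates.

**Proof.** By duality it suffices to prove the first statement. Let $N=d+c-1$, and let $q$ be the largest integer with $q\le k/N$ and $q\equiv1\pmod{c-1}$. Then
$$q\ge\frac{\lfloor k/N\rfloor}{c-1}\ge\frac k{2cN}.$$

Take $q$ disjoint blocks of $N$ variables. In each block choose a *hidden set* of $c$ variables, uniformly and independently. The block computes $T^d_t$ on the OR of its hidden set and its other $d-1$ variables. The target is the disjunction of the blocks, which can be built from OR gates of fan-in $c$. It belongs to $\mathsf{RO}_B(k)$, and by uniqueness of normal formulas it determines the hidden sets.

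A *probe* of a block is a set of $t$ of its variables. It is a *hit* if it contains two elements of the hidden set, and a *miss* otherwise. After a hit we reveal the hidden set and call the block *solved*.

A query can be answered by probes with at most one miss. Go through the unsolved blocks in which the query has at least $t$ variables, and probe the first $t$ of them. At the first miss, stop and answer 1. This is correct, since the probe activates $t$ different inputs of the block. If no miss occurs, every block is solved or has fewer than $t$ ones, so the answer is known.

When the algorithm ends with a function of the above form, probe each unsolved block with a set containing two elements of the claimed hidden set. An algorithm with $Q$ queries thus yields a strategy that, with probability at least $2/3$, solves all blocks with at most $Q$ misses.

A fixed probe is a hit with probability at most
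$$\binom c2\frac{t(t-1)}{N(N-1)}\le\frac{c^2t^2}{N^2}=:\eta.$$
Let $L=\lfloor1/(4\eta)\rfloor$. Our assumptions give $4\eta\le1$, so $L\ge1/(8\eta)$.

Call a block *quick* if one of its first $L$ probes is a hit. Fix the random bits and the hidden sets of all other blocks. Up to its first hit, the block then receives a fixed sequence of probes. So it is quick with probability at most $L\eta\le1/4$. By Markov's inequality, the probability that at least $q/2$ blocks are quick is at most $1/2$.

Hence, with positive probability, all blocks are solved with at most $Q$ misses although more than $q/2$ of them are not quick. It follows that
$$Q\ge\frac{qL}2\ge\frac k{2cN}\cdot\frac{N^2}{16c^2t^2}\ge\frac{kd}{32c^3t^2}.$$
∎

**Theorem 10** Let $B$ be a nontrivial basis. For all sufficiently large $k$ and all $n\ge k$, the deterministic and the randomized query complexity of identifying $\mathsf{RO}_B(k)$ are both
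$$\Theta\bigl(k\log n+k\,\kappa_B(k)\bigr).$$
The constant in the upper bound is absolute, and the constant in the lower bound depends only on $B$.

**Proof.** The upper bound is Theorem 8 with $\kappa=\kappa_B(k)$. The lower bound $\Omega(k\log n)$ is Theorem 1(i).

Suppose that $\kappa_B(k)>0$. By duality we may assume that $\kappa_B(k)=d/t^2$ is attained by a wire from an OR gate to a mixed gate $T^d_t$. Let $c$ be the least fan-in of an OR gate in $B$. A formula containing this wire has size at least $d+c-1$, so $d+c-1\le k$. If $\kappa_B(k)\ge4c^2$, Theorem 9 gives the lower bound $\Omega(k\kappa_B(k))$. Otherwise this term is dominated by $k\log n$. ∎

**Corollary 11** The query complexity of $\mathsf{RO}_B(k)$ is

(i) $\Theta(k\log n+k^2)$ if $B$ contains all threshold gates;

(ii) $\Theta(k\log n)$ if $B$ consists of all AND gates, all OR gates, and all majority gates $T^d_{\lceil d/2\rceil}$, or if $B$ is finite and nontrivial;

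(iii) $\Theta(k\log n+k^{2-2\gamma})$ if $B$ consists of the binary OR gate and the mixed gates $T^d_{\lceil d^\gamma\rceil}$, for fixed $0<\gamma<\frac12$.

**Proof.** In (i) the heaviest wire leads from a binary OR gate to $T^{k-1}_2$ and has weight $(k-1)/4$. In (ii) all weights are bounded by a constant. In (iii) we have $\kappa_B(k)=\Theta(k^{1-2\gamma})$. ∎

## 6 Equivalence queries and negations

The only part of our algorithm that can exceed $O(k\log n)$ queries is the search for groups on one side of each mixed gate. Counterexamples can replace this search.

**Theorem 12** The class $\mathsf{RO}(k)$ can be identified deterministically and in polynomial time with $k\lceil\log n\rceil+O(k\log k)$ membership queries and at most $k$ equivalence queries. All hypotheses belong to $\mathsf{RO}(k)$.

**Proof.** To choose its queries, the algorithm of Theorem 8 needs from a recursive call only the variable sets of the pieces. These are determined by Steps 1 to 3, because the variables below $w_j$ are $m_j$, those in $V_j$, and those below the nodes $w_i$ with $p(i)=j$. We can therefore run the algorithm without parts (ii) and (iii) of Lemma 7. This takes $k\lceil\log n\rceil+O(k\log k)$ queries. It determines $F$ except for the groups on one side of each mixed gate.

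On each such side we maintain a partition into *classes* that refines the partition into groups. Initially all classes are singletons. The hypothesis $H$ is assembled as if the classes were the groups. In particular, a mixed gate of a chain gets the threshold one larger than its current number of conjunctive inputs. We show that a counterexample and $O(\log k)$ queries allow us to merge two classes.

Call a node *principal* unless it is an AND or OR gate that forms a group or a class. The formulas $F$ and $H$ have the same principal nodes, with the same variables below them. A principal gate $v$ computes a *local function* of its nearest principal descendants. Its local functions in $F$ and $H$ agree unless $v$ is mixed. We write $F_v$ and $H_v$ for the subformulas at $v$.

Let $F(a)\ne H(a)$. List the principal gates as $u_1,\dots,u_q$, with descendants before ancestors. Put $a^0=a$, and obtain $a^i$ from $a^{i-1}$ by giving all variables below $u_i$ the value $H_{u_i}(a)$. Since $u_q$ is the root, $F(a^q)=H(a)\ne F(a^0)$. A binary search finds an $i$ with $F(a^{i-1})\ne F(a^i)$.

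Let $v=u_i$. The two inputs differ only below $v$, so
$$F_v(a^{i-1})\ne F_v(a^i)=H_v(a).$$
For each nearest principal descendant $u$ of $v$, all variables of $F_u$ have the value $H_u(a)$ in $a^{i-1}$. Hence $F_u(a^{i-1})=H_u(a)$. We have found an argument on which the two local functions of $v$ differ.

In the chain containing $v$, after dualizing if necessary, this argument consists of a value $b$ for the path input and sets $D,Z$ in the level of $v$. Let $r$ count groups, and let $r'$ count classes. Suppose that the small side lies in $X$. By (1), exactly one of the inequalities
$$b+r(Z)-r(D)\ge1,\qquad b+r'(Z)-r(D)\ge1$$
holds. Since $r'(Z)\ge r(Z)$, it is the second. Thus $r(Z)<r'(Z)$ and $r(Z)\le r(D)\le\tau-1$.

Choose $\min\{r'(Z),\tau\}$ variables of $Z$ from different classes. There are more than $r(Z)$ of them, so they are dependent. Lemma 6 finds two of them in the same group, and we merge their classes. If the small side lies in $Y$, the same reasoning gives $r(D)<r'(D)$ and $r(D)\le r(Z)\le\tau-1$, and we use $D$ instead.

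A group formed by a gate of fan-in $g$ allows $g-1$ merges. The sum of $g-1$ over all gates of $F$ is at most $k-1$. So there are at most $k-1$ counterexamples. ∎

With negated variables, membership queries alone cannot identify even a conjunction with polynomially many queries. Random examples remove this obstacle. We use them to find essential variables by binary search as in [4], together with their signs as in [2]. Since a partial function of the target can be evaluated by a query, no formula has to be built while the variables are being collected.

**Theorem 13** Given $k$ and $0<\varepsilon<1$, the class $\mathsf{NRO}(k)$ can be learned with error $\varepsilon$ under every distribution, in polynomial time, from $O(k/\varepsilon)$ examples and
$$k\lceil\log n\rceil+O(k\log k+k/\varepsilon)$$
membership queries. The output is a constant or belongs to $\mathsf{NRO}(k)$.

**Proof.** Let $T=\lceil6k/\varepsilon\rceil$. We use the standard device of stopping at a random time [12]. Suppose that a procedure maintains a hypothesis and makes at most $k$ mistakes on any sequence of examples. On independent examples, the expected errors of its hypotheses after $0,\dots,T-1$ examples add up to the expected number of mistakes on the first $T$ examples. If we stop after a uniformly random number of examples from $\{0,\dots,T-1\}$, the expected error is therefore at most $k/T\le\varepsilon/6$. We apply this twice.

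In the first phase the hypothesis for the target $f$ is the partial function $f_K$, where initially $K=\emptyset$. One query evaluates it on an example $a$. Suppose that $f_K(a)\ne f(a)$. Consider the sequence of inputs obtained from $a$ by setting the variables outside $K$ to 0 one by one. With $\lceil\log n\rceil$ queries we find two consecutive inputs with different values. The variable in which they differ is essential and is not in $K$. The direction of the change shows whether it is negated. We add it to $K$. There are at most $k$ such mistakes, so at the random stopping time $f_K$ has expected error at most $\varepsilon/6$.

In the second phase $K$ is fixed. After complementing the negated variables of $K$, the function $f_K$ is a constant or a formula on at most $k$ known variables. Two queries recognize a constant, which we then output. Otherwise we run the algorithm of Theorem 12 on this formula. We label fresh examples by $f_K$, at one query each, and use those on which the current hypothesis is wrong as counterexamples. This takes $O(k\log k+T)$ queries and involves fewer than $k$ mistakes. At the random stopping time, the expected error with respect to $f_K$ is at most $\varepsilon/6$.

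We restore the negations and output the hypothesis. Its expected error with respect to $f$ is at most $\varepsilon/3$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/3$. ∎

By Theorem 1, the total cost in Theorem 12 is optimal up to a constant factor. The same holds for Theorem 13 if $1/\log n\le\varepsilon\le1/4$.

**Remark.** The class $\mathsf{NRO}(k)$ can also be identified exactly with membership and equivalence queries. Run the algorithm of Theorem 12 on $f_K$, with the known signs, and submit its hypotheses for $f$. A counterexample either is a counterexample for $f_K$ or yields a new variable for $K$, in which case we restart. This takes $O(k\log n+k^2\log k)$ queries. We leave open whether a polynomial-time algorithm can achieve $O(k\log n)$ for this task.
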